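\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\G{\boldsymbol G}
\newcommand\pr{\mathbb P}
\newcommand\Erw{\mathbb E}
\newcommand\Var{\operatorname{Var}}
\newcommand\eps{\varepsilon}
\newcommand\eul{\mathrm e}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\mlow{m_{\mathrm{low}}}
\newcommand\mstr{m_{\mathrm{str}}}
\newcommand\mpool{m_{\mathrm{pool}}}
\newcommand\whp{w.h.p.}

\begin{document}

\title{Optimal group testing with unequal risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ individuals are infected independently with known probabilities $p_x\leq1/2$, and that the expected number of infections is at least $n^\theta$ for a fixed $\theta>0$.
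For every such prior we determine, up to a factor $1+o(1)$, the least number of noiseless non-adaptive group tests that identify the infected set with high probability.
Below the threshold every test design fails.
Above it a polynomial time algorithm succeeds on a spatially coupled design whose coupling depends on the risks.
For equal risks, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick showed that the threshold is the larger of two bounds.
In general it is governed by a one-parameter family of bounds, and it can exceed both of theirs by a factor of up to about $1.78$.
On the other hand, applying their optimal scheme to two risk groups separately can take about $13\%$ more tests than necessary.
\hfill{\em MSC: 05C80, 68P30, 94A15}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Pooling samples makes it possible to find a few infected individuals in a large population without examining everybody.
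A pool tests positive precisely if it has an infected member.
In the {\em non-adaptive} version of the problem all pools must be chosen before any result is seen.
If $k\sim n^\theta$ out of $n$ individuals are infected uniformly at random, with $0<\theta<1$, then the number of tests required is asymptotically
\begin{align}\label{eqminf}
\minf=\max\left\{\frac{k\ln k}{\ln^22},\ \frac{k\ln(n/k)}{\ln2}\right\}.
\end{align}
This was proved by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL}, who also attained the bound with an efficient algorithm called {\tt SPIV}.

The two terms in \eqref{eqminf} have different origins.
The second says that the test results must carry enough information.
The first says that no infected individual may be {\em disguised}, that is, share each of its tests with another infected individual.
Unless $\theta=\ln2/(1+\ln2)\approx0.41$, an optimal design meets one of these requirements with room to spare.
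Can another population make use of that room?

To make the question precise, suppose that each individual $x$ is infected independently with a known probability $p_x$, its {\em risk}, and let
\begin{align*}
k=\sum_xp_x,\qquad H=\sum_xp_x\ln(1/p_x).
\end{align*}
For small risks \eqref{eqminf} suggests two candidates for the threshold:
\begin{align}\label{eqguesses}
\mlow=\max\left\{\frac{k\ln k}{\ln^22},\frac H{\ln2}\right\},\qquad
\mstr=\sum_xp_x\max\left\{\frac{\ln k}{\ln^22},\frac{\ln(1/p_x)}{\ln2}\right\}.
\end{align}
The first would be correct if the two obstructions behind \eqref{eqminf} were the only ones.
The second is the cost of {\em stratifying}: if there are boundedly many risk groups with $\Theta(k)$ expected infections each, then $\mstr$ is asymptotically the sum of their thresholds \eqref{eqminf}.

We show that both guesses are wrong, and we determine the threshold for arbitrary risks $p_x\leq1/2$ as long as $k$ is polynomial in $n$.

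\subsection{The threshold}
Let $V$ be a set of $n$ individuals.
Call $p\in(0,1/2]^V$ a {\em $\theta$-admissible prior} if $k=\sum_{x\in V}p_x\geq n^\theta$.
The vector $\SIGMA\in\{0,1\}^V$ of infections has independent entries with $\pr[\SIGMA_x=1]=p_x$.
A {\em test design} is a bipartite graph $G$ between $V$ and a set of tests.
Writing $\partial v$ for the neighbourhood of a vertex $v$, the result of test $a$ is $\hat\SIGMA_a=\max_{x\in\partial a}\SIGMA_x$.
Both the design and the inference procedure may depend on $p$.

Let $\varphi(t)=-\ln(1-\eul^{-t})$.
For $\nu>0$, $\beta\in[0,1]$ and $W\subset V$ define
\begin{align}\label{eqPhi}
\Phi(\nu,\beta)&=\int_0^\nu\max\left\{\varphi(\nu),\,\beta\eul^{t-\nu}\varphi(t)\right\}\mathrm dt,&
D(W,\beta)&=\sum_{x\in W}p_x\max\left\{\ln k,\,\beta\ln(1/p_x)\right\}.
\end{align}
The parameter $\nu$ stands for the expected number of infected individuals in a test, and $\beta$ is the price of information in units of protection against disguise.
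At this price a test supplies $\Phi(\nu,\beta)$, while the set $W$ demands $D(W,\beta)$.
The threshold is the least number of tests at which supply covers demand at every price, after setting aside a set $U$ to be tested individually:
\begin{align}\label{eqmstar}
\mpool(W)=\min_{\nu>0}\max_{0\leq\beta\leq1}\frac{D(W,\beta)}{\Phi(\nu,\beta)},\qquad
m_*=\min_{U\subset V}\left\{|U|+\mpool(V\setminus U)\right\}.
\end{align}

\begin{theorem}\label{Thm_lower}
For any $\theta,\eps\in(0,1)$ the following holds once $n>n_0(\theta,\eps)$.
If $p$ is a $\theta$-admissible prior and $G$ is a test design with at most $(1-\eps)m_*$ tests, then every function $\mathcal A$ of the test results satisfies $\pr[\mathcal A(\hat\SIGMA)=\SIGMA]<\eps$.
\end{theorem}

By averaging, the same bound applies to randomised designs and inference procedures.
It is matched by an efficient algorithm.

\begin{theorem}\label{Thm_upper}
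For any $\theta,\eps\in(0,1)$ there is a polynomial time algorithm with the following property.
For $n>n_0(\theta,\eps)$ and every $\theta$-admissible prior $p$ there is a random test design $\G$ with at most $(1+\eps)m_*$ tests on which the algorithm recovers $\SIGMA$ from $\hat\SIGMA$ with probability at least $1-\eps$.
\end{theorem}

For $k\geq3$ the summands of $D$ increase with $p_x$, so in \eqref{eqmstar} it suffices to let $U$ consist of the individuals of highest risk.
If all risks are equal, then only $\beta=0$ and $\beta=1$ matter, $\nu=\ln2$ is optimal, and $m_*=\min\{n,\minf\}$.
Thus the theorems contain the versions for independent infections of \eqref{eqminf} and of its extensions to denser populations~\cite{Aldridge,BPS}.

\subsection{Mixing versus stratifying}\label{Sec_mix}
Two risk groups suffice to separate $m_*$ from both guesses in \eqref{eqguesses}.
Fix $\alpha\in(0,1)$ and $\lambda_1,\lambda_2>0$, and let $K\to\infty$.
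The {\em two-group prior} with these parameters has $\lceil\alpha K^{1+\lambda_1}\rceil$ individuals of risk $K^{-\lambda_1}$ and $\lceil(1-\alpha)K^{1+\lambda_2}\rceil$ individuals of risk $K^{-\lambda_2}$.
Taken by itself, group $i$ has density exponent $\theta_i=1/(1+\lambda_i)$.
Define
\begin{align*}
\rho_{\mathrm{low}}=\min_{\nu>0}\max_{0\leq\beta\leq1}\frac{\ln^22+\beta\ln2}{\Phi(\nu,\beta)},\qquad
\rho_{\mathrm{str}}=\max_{\nu>0}\frac{\Phi(\nu,\ln2)}{\ln^22}.
\end{align*}
Numerically, $\rho_{\mathrm{low}}\approx1.78$ and $\rho_{\mathrm{str}}\approx1.13$.

\begin{corollary}\label{Cor_compare}
For $\theta$-admissible priors with $\max_xp_x=o(1/\ln n)$ and for large $n$,
\begin{align*}
\mlow\leq m_*\leq\rho_{\mathrm{low}}\,\mlow\qquad\text{and}\qquad m_*\leq\mstr\leq\rho_{\mathrm{str}}\,m_*.
\end{align*}
Neither $\rho_{\mathrm{low}}$ nor $\rho_{\mathrm{str}}$ can be replaced by a smaller absolute constant, even for two-group priors.
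\end{corollary}

The intermediate prices $0<\beta<1$ are essential here.
The endpoints alone would give $1+\ln2\approx1.69$ in place of $\rho_{\mathrm{low}}$.

According to \eqref{eqminf}, a homogeneous population can be screened non-adaptively at the entropy bound $H/\ln2$ only up to $\theta\approx0.41$.
The company of a sparser population moves this limit to $1/2$, and no further.

\begin{corollary}\label{Cor_half}
\begin{enumerate}
\item[(i)] For every $\ln2/(1+\ln2)<\theta_2<1/2$ there is a two-group prior whose second group has density exponent $\theta_2$ and for which $m_*\sim H/\ln2$.
\item[(ii)] Let $p$ be $\theta$-admissible with $\max_xp_x=o(1/\ln n)$.
If for some fixed $c>0$ the individuals with $p_x\geq k^{c-1}$ account for at least $ck$ expected infections, then $m_*\geq(1+\Omega(1))H/\ln2$.
This applies to every two-group prior with $\theta_2>1/2$.
\end{enumerate}
\end{corollary}

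One instance of (i) has $\alpha=\log_2(4/3)$, $\theta_1\approx0.347$ and $\theta_2\approx0.469$.
There any design that keeps the groups apart needs asymptotically $\frac13+\frac12\log_23\approx1.126$ times as many tests as one that mixes them.

\subsection{Discussion}
Group testing goes back to Dorfman~\cite{Dorfman}; see~\cite{AJS} for a survey.
Unequal risks were considered early on.
Hwang~\cite{Hwang} showed that for Dorfman's two-stage procedure it is optimal to pool individuals of neighbouring risks.
Corollary~\ref{Cor_compare} shows that this principle fails for non-adaptive testing.

For general independent priors, Li, Chan, Huang, Kaced and Jaggi~\cite{Li} proved the entropy lower bound and gave non-adaptive designs with $O(k\ln n)$ tests.
Kealy, Johnson and Piechocki~\cite{KJP} showed that {\em adaptive} testing attains the entropy bound under suitable sparsity conditions.
Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi~\cite{SNFD} obtained an order-of-magnitude non-adaptive lower bound in terms of the smallest risk.
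The sharp non-adaptive thresholds that we know of concern equal risks.
Besides~\cite{CGHL} these include the linear regime, due to Aldridge~\cite{Aldridge}, general sparsity, due to Bay, Price and Scarlett~\cite{BPS}, and one-sided errors, due to McMorrow and Scarlett~\cite{MS}.

Our lower bound builds on two known ideas.
Positive correlation was used to find disguised individuals by M\'ezard and Toninelli~\cite{MT} and in~\cite{Aldridge,BPS,CGHL}.
In place of the dilution argument of~\cite{CGHL} we use a variance bound, which is insensitive to the risks.
Revealing part of the infected set before counting information is also standard~\cite{AS,SC}.
The new point is that the two bounds, applied to complementary parts of the population, compete for the same tests.
A concavity property of $\Phi$ then shows that varying $\nu$ from test to test gains nothing.

The upper bound follows the architecture of {\tt SPIV}~\cite{CGHL}: spatial coupling, which originates in coding theory~\cite{FZ,KRU}, a weighted count of unexplained tests, and a clean-up based on expansion.
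Our addition is that individuals of different risks spread their tests differently over the coupling window.
This resembles rate splitting for multiple access channels~\cite{RU}.
A duality argument of the kind used for convex orders~\cite{Strassen} shows that the obstructions to finding suitable profiles are exactly those of Theorem~\ref{Thm_lower}.
Apart from standard inequalities and linear programming duality, the proofs are self-contained.

\subsection{Organisation}
Section~\ref{Sec_pre} collects notation and elementary facts.
Theorem~\ref{Thm_lower} is proved in Section~\ref{Sec_lower}, Theorem~\ref{Thm_upper} in Section~\ref{Sec_upper}, and the corollaries in Section~\ref{Sec_cor}.

\section{Preliminaries}\label{Sec_pre}

Throughout we fix $\theta$ and $\eps$, assume that $n$ is large, and abbreviate $L=\ln k$.
Thus $\theta\ln n\leq L\leq\ln n$.
Asymptotic notation refers to $n\to\infty$ and is uniform over all $\theta$-admissible priors and all designs.
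We write \whp\ for `with probability $1-o(1)$'.
For $w\in\mathbb R^V$ and $S\subset V$ let $w(S)=\sum_{x\in S}w_x$.

For $f:\{0,1\}^V\to\mathbb R$ let $\nabla_yf$ be the value of $f$ with coordinate $y$ set to one, minus its value with that coordinate set to zero.

\begin{lemma}[see \cite{BLM}]\label{Lem_tools}
\begin{enumerate}
\item[(i)] {\em (Harris)} Increasing events $\mathcal E_1,\ldots,\mathcal E_r$ of $\SIGMA$ satisfy $\pr[\bigcap_i\mathcal E_i]\geq\prod_i\pr[\mathcal E_i]$.
\item[(ii)] {\em (Efron--Stein)} Every $f$ satisfies $\Var f(\SIGMA)\leq\sum_yp_y\Erw[(\nabla_yf(\SIGMA))^2]$.
\end{enumerate}
\end{lemma}

We also use the Chernoff, Hoeffding and bounded differences inequalities~\cite{BLM}.
Let $h(y)=-y\ln y-(1-y)\ln(1-y)$ and
\begin{align*}
g(t)=h(\eul^{-t}),\qquad u(t)=\eul^t\varphi(t)=\sum_{j\geq0}\frac{\eul^{-jt}}{j+1}.
\end{align*}

\begin{fact}\label{Fact_Phi}
The function $u$ is strictly decreasing and log-convex, $u(t)\to\infty$ as $t\to0$, and $\int_0^tu=\eul^tg(t)$.
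Moreover,
\begin{align}
\Phi(\nu,\beta)&=\max_{0\leq t\leq\nu}\left\{\beta\eul^{t-\nu}g(t)+(\nu-t)\varphi(\nu)\right\},\label{eqPhimax}\\
\nu\varphi(\nu)&=\Phi(\nu,0)\leq\Phi(\nu,\beta)\leq\Phi(\nu,1)=g(\nu)\leq\ln2,\qquad
\Phi(\ln2,\beta)\geq\max\{\ln^22,\beta\ln2\}.\label{eqPhibounds}
\end{align}
\end{fact}
\begin{proof}
The first three assertions follow from the series, because sums of log-convex functions are log-convex.
The function $\eul^tg(t)=t+(\eul^t-1)\varphi(t)$ tends to zero as $t\to0$ and has derivative $u(t)$.
The integrand in \eqref{eqPhi} equals $\eul^{-\nu}\max\{u(\nu),\beta u(t)\}$, so its second term prevails on an initial segment of $(0,\nu)$.
This gives \eqref{eqPhimax}.
For $\beta=1$ the segment is all of $(0,\nu)$, whence $\Phi(\nu,1)=g(\nu)$.
The last bound results from taking $t=0$ and $t=\nu$ in \eqref{eqPhimax}.
\end{proof}

\begin{fact}\label{Fact_m}
For $W\neq\emptyset$ we have $D(W,1)/\ln2\leq\mpool(W)\leq D(W,1)/\ln^22$, and the minimum defining $\mpool(W)$ is attained at some $\nu\in[1/5,2]$.
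Furthermore,
\begin{align}\label{eqmk}
k\leq\sum_{x\in V}\min\{1,p_xL\}\leq m_*\leq n.
\end{align}
\end{fact}
\begin{proof}
For the two bounds on $\mpool(W)$ take $\beta=1$ and $\nu=\ln2$, respectively.
If $\nu\notin[1/5,2]$, then $g(\nu)<\ln^22$, so the choice $\beta=1$ shows that $\nu$ is not a minimiser.
Finally, \eqref{eqmk} follows from $\mpool(W)\geq p(W)L$ and from the choice $U=V$.
\end{proof}

\section{The information-theoretic lower bound}\label{Sec_lower}

\subsection{Outline}
Individuals of risk above $1/L$ will turn out to cost one test each, whatever their exact risk.
We therefore work with the truncated weights
\begin{align*}
q_x=\min\{p_x,1/L\},\qquad D_q(W,\beta)=\sum_{x\in W}q_x\max\{L,\beta\ln(1/q_x)\}.
\end{align*}
The vector $\SIGMA$ is still drawn from $p$.
The {\em load} of a test $a$ is $\nu_a=q(\partial a)$.
Call a design on a sub-population $V'\subset V$ {\em tame} if all its tests have load at most $L^2$ and all $x\in V'$ satisfy $|\partial x|\leq L^5$ and $p_x\geq n^{-2}$.

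\begin{lemma}\label{Lem_tame}
Suppose that a design with $m\leq m_*$ tests allows recovery of $\SIGMA$ with probability at least $\eps$.
Then there are a set $V'\subset V$ with $D_q(V\setminus V',1)=o(m_*)$ and a tame design on $V'$ with at most $m$ tests that allows recovery of $(\SIGMA_x)_{x\in V'}$ with probability at least $\eps/2$.
\end{lemma}
\begin{proof}
All tests of load above $L^2$ are positive, except with probability $n\exp(-L^2)=o(1)$.
Hence deleting them lowers the success probability by $o(1)$.
Afterwards $\sum_xq_x|\partial x|=\sum_a\nu_a\leq mL^2$, so the individuals of degree above $L^5$ have total $q$-weight at most $m/L^3$.
Obtain $V'$ by removing them and all $x$ with $p_x<n^{-2}$.
The latter contribute $o(1)$ to $D_q(V\setminus V',1)$, and every other individual contributes $O(q_xL)$.
Thus $D_q(V\setminus V',1)=o(m_*)$.

Now restrict the tests to $V'$.
Given their results we can sample the status of the removed individuals ourselves, work out the results of the unrestricted tests, and apply the old inference procedure.
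Some fixed outcome of the sampling does at least as well as a random one.
\end{proof}

For the rest of this section fix such a tame design and inference procedure.
Loads now refer to this design, and $\SIGMA$ is restricted to $V'$.
Call a test {\em small} if its load is at most $L^{-1/2}$, and let $F^+$ be the set of the other tests.
From each non-empty small test pick a member of maximum weight $q_x$, and let $U$ be the set of individuals picked.
Then
\begin{align}\label{eqU}
|U|+|F^+|\leq m.
\end{align}
The following two propositions say how much protection and how much information the tests must provide to a given part of the population.

\begin{proposition}\label{Prop_disguise}
Uniformly for $T\subset V'\setminus U$,
\begin{align*}
q(T)L\leq\sum_{a\in F^+}q(T\cap\partial a)\varphi(\nu_a)+o(m_*).
\end{align*}
\end{proposition}

\begin{proposition}\label{Prop_info}
Uniformly for $S\subset\{x\in V':p_x\leq1/k\}$, with $t_a=q(S\cap\partial a)$,
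\begin{align*}
\sum_{x\in S}p_x\ln(1/p_x)\leq\sum_{a\in F^+}\eul^{t_a-\nu_a}g(t_a)+o(m_*).
\end{align*}
\end{proposition}

The third ingredient lets us replace the loads $\nu_a$ by a single load that does not depend on $\beta$.

\begin{proposition}\label{Prop_concave}
For every $\beta\in[0,1]$ the function $y\in(0,1)\mapsto\Phi(-\ln y,\beta)$ is concave.
\end{proposition}

The three propositions are proved in Sections~\ref{Sec_disguise}--\ref{Sec_concave}.

\begin{proof}[Proof of Theorem~\ref{Thm_lower}]
Assume that $m\leq(1-\eps)m_*$ tests allow recovery with probability at least $\eps$, and pass to a tame design as above.
For $\beta\in[0,1]$ let $S$ be the set of all $x\in V'\setminus U$ with $\beta\ln(1/q_x)>L$, and let $T=V'\setminus(U\cup S)$.
Every $x\in S$ satisfies $p_x=q_x<1/k$, and $q(T\cap\partial a)\leq\nu_a-t_a$.
Hence Propositions~\ref{Prop_disguise} and~\ref{Prop_info} and \eqref{eqPhimax} give, uniformly in $\beta$,
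\begin{align*}
D_q(V\setminus U,\beta)&=q(T)L+\beta\sum_{x\in S}p_x\ln(1/p_x)+o(m_*)\\
&\leq\sum_{a\in F^+}\left[(\nu_a-t_a)\varphi(\nu_a)+\beta\eul^{t_a-\nu_a}g(t_a)\right]+o(m_*)
\leq\sum_{a\in F^+}\Phi(\nu_a,\beta)+o(m_*).
\end{align*}
Since $\Phi(\ln2,\beta)\geq\ln^22$, we can absorb the error term by appending $o(m_*)$ copies of $\ln2$ to the list $(\nu_a)_{a\in F^+}$.
Let $m'=|F^+|+o(m_*)$ be the length of the extended list, and define $\nu$ by letting $\eul^{-\nu}$ be the average of $\eul^{-\nu_a}$ over it.
By Proposition~\ref{Prop_concave},
\begin{align}\label{eqsingle}
D_q(V\setminus U,\beta)\leq m'\Phi(\nu,\beta)\qquad\text{for all }\beta\in[0,1].
\end{align}

It remains to undo the truncation.
Let $U'=\{x\in V\setminus U:p_x>1/L\}$.
Then $D_q(V\setminus U,\beta)=|U'|+D(V\setminus(U\cup U'),\beta)$.
As $\Phi<1$, \eqref{eqsingle} implies $|U'|+\mpool(V\setminus(U\cup U'))\leq m'$.
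Together with \eqref{eqU} this yields $m_*\leq|U|+m'\leq m+o(m_*)$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_disguise}}\label{Sec_disguise}
Call $x\in V'$ disguised if every $a\in\partial x$ contains an infected individual other than $x$.
Let $Z=Z(\SIGMA)$ count the individuals that are both infected and disguised.

\begin{lemma}\label{Lem_Z}
We have $\Erw Z\leq L^{15}$.
\end{lemma}
\begin{proof}
Let $N_y$ be the number of infected $x\neq y$ that share a test with $y$.
Then $0\leq\nabla_yZ\leq1+N_y$.
Since $p_x\leq Lq_x$ and the design is tame, $N_y$ is a sum of independent indicators of total mean at most $L^8$.
The Chernoff bound therefore gives $\pr[N_y>L^9]\leq\exp(-L^9)$.
Because $\nabla_yZ$ is independent of $\SIGMA_y$, Lemma~\ref{Lem_tools}(ii) yields
\begin{align*}
\Var Z\leq(1+L^9)\sum_yp_y\Erw[\nabla_yZ]+o(1)=(1+L^9)\,\Erw\sum_y\SIGMA_y\nabla_yZ+o(1).
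\end{align*}
The last sum counts the pairs $(x,y)$ such that $x$ contributes to $Z$ but would cease to do so if $y$ were cured.
In such a pair either $y=x$, or $y$ is the only other infected member of some test of $x$.
Thus the sum is at most $(1+L^5)Z$, and
\begin{align*}
\Var Z\leq2L^{14}\,\Erw Z+o(1).
\end{align*}

Now assume that $\Erw Z>L^{15}$.
Then $Z\geq L$ \whp\ by Chebyshev's inequality.
Curing one disguised infected individual leaves the test results unchanged.
As $p_x\leq1/2$, it does not decrease the prior probability either.
Hence a vector $\sigma$ with $Z(\sigma)\geq L$ has posterior probability at most $1/L$ given its own test results.
Consequently the probability of recovery is at most $\pr[Z<L]+1/L=o(1)$, contrary to our assumption.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_disguise}]
By \eqref{eqmk} we may assume that $q(T)\geq k/L^2$.
For $x\in T$ and $a\in\partial x$ we have $q_x\leq\nu_a/2$.
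For small $a$ this is because $x\notin U$, and for $a\in F^+$ because $q_x\leq1/L$.
The probability that $a$ contains an infected individual other than $x$ is at least $1-\exp(q_x-\nu_a)$.
So by Lemma~\ref{Lem_tools}(i), $x$ is disguised with probability at least $\exp(-c_x)$, where $c_x=\sum_{a\in\partial x}\varphi(\nu_a-q_x)$.
This event is independent of $\SIGMA_x$.
Lemma~\ref{Lem_Z} and Jensen's inequality give
\begin{align*}
L^{15}\geq\Erw Z\geq\sum_{x\in T}q_x\eul^{-c_x}\geq q(T)\exp\Big(-\frac1{q(T)}\sum_{x\in T}q_xc_x\Big).
\end{align*}
Since $q(T)L\leq m_*$ by \eqref{eqmk}, it follows that
\begin{align}\label{eqcx}
\sum_a\sum_{x\in T\cap\partial a}q_x\varphi(\nu_a-q_x)=\sum_{x\in T}q_xc_x\geq q(T)(L-17\ln L)=q(T)L-o(m_*).
\end{align}
A small test contributes at most $\nu_a\varphi(\nu_a/2)=o(1)$ to the left side.
For $a\in F^+$ the bound $|\varphi'(t)|=1/(\eul^t-1)\leq1/t$ gives $\varphi(\nu_a-q_x)\leq\varphi(\nu_a)+2/(L\nu_a)$.
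Hence $a$ contributes at most $q(T\cap\partial a)\varphi(\nu_a)+2/L$.
As there are at most $m_*$ tests, the assertion follows from \eqref{eqcx}.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_info}}
Let $B_a$ be the indicator of the event that $\partial a\setminus S$ contains no infected individual.
Then $\Erw B_a\leq\eul^{t_a-\nu_a}$.
Further, let
\begin{align*}
r_a=\prod_{x\in S\cap\partial a}(1-p_x)=\eul^{-t_a}+O(L^2/k).
\end{align*}
Let $Q_a(0)$ be the point of $[1/L,1-1/L]$ closest to $r_a$, and let $Q_a(1)=1-Q_a(0)$.
We compare the random variables
\begin{align*}
I=\sum_{x\in S}\SIGMA_x\ln(1/p_x),\qquad C=\sum_aB_a\ln\big(1/Q_a(\hat\SIGMA_a)\big).
\end{align*}

Condition on the entries of $\SIGMA$ outside $S$.
This fixes all $B_a$, and the tests with $B_a=0$ are positive.
Now $C$ is a function of the remaining test results, and $\eul^{-C}$ sums to one over all vectors of such results.
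For each of these vectors at most one value of $(\SIGMA_x)_{x\in S}$ produces it and is recovered correctly.
That value has probability at most $\eul^{-I}$.
Therefore
\begin{align*}
\pr[\text{recovery succeeds and }I\geq C+L]\leq\eul^{-L},
\end{align*}
and so $\pr[I<C+L]\geq\eps/2-o(1)$.

Each summand of $C$ lies in $[0,\ln L]$ and depends only on the members of its test.
Hence $|\nabla_yC|\leq L^5\ln L$, and Lemma~\ref{Lem_tools}(ii) gives $\Var C\leq kL^{11}$.
Moreover, $\Var I=O(kL^2)$ because $p_x\geq n^{-2}$.
Thus \whp\ both variables are within $k^{2/3}$ of their means, and by \eqref{eqmk},
\begin{align*}
\sum_{x\in S}p_x\ln(1/p_x)=\Erw I\leq\Erw C+L+2k^{2/3}=\Erw C+o(m_*).
\end{align*}
Given $B_a=1$, test $a$ is negative with probability $r_a$.
Its summand then has mean
\begin{align*}
-r_a\ln Q_a(0)-(1-r_a)\ln Q_a(1)=h(r_a)+o(1)=g(t_a)+o(1).
\end{align*}
So $\Erw C\leq\sum_a\eul^{t_a-\nu_a}g(t_a)+o(m_*)$.
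Finally, $g(t_a)=o(1)$ for every small test.\qed

\subsection{Proof of Proposition~\ref{Prop_concave}}\label{Sec_concave}
By continuity we may assume that $0<\beta<1$.
Write $\nu=-\ln y$ and $f=-\ln(1-y)=yu(\nu)$.
By Fact~\ref{Fact_Phi},
\begin{align*}
\Phi(\nu,\beta)=\Psi(y,t(y)),\qquad\text{where}\quad\Psi(y,t)=\beta y\int_0^tu+(\nu-t)f
\end{align*}
and $t(y)\in(0,\nu)$ is the unique solution of $\beta u(t)=u(\nu)$.
This solution is smooth in $y$.
At $t=t(y)$ we have $\Psi_t=0$ and
\begin{align*}
\Psi_{tt}=\beta yu'(t),\qquad
\Psi_{ty}=u(\nu)-\frac1{1-y}=u'(\nu),\qquad
\Psi_{yy}=\frac f{y^2}-\frac2{y(1-y)}+\frac{\nu-t}{(1-y)^2}.
\end{align*}
Since $u$ is decreasing and log-convex, $|u'(t)|/u(t)\geq|u'(\nu)|/u(\nu)$, which means that $\beta|u'(t)|\geq|u'(\nu)|$.
Hence
\begin{align*}
\frac{\Psi_{ty}^2}{|\Psi_{tt}|}\leq\frac{|u'(\nu)|}y=\frac1{y(1-y)}-\frac f{y^2}.
\end{align*}
Differentiating $\Psi_t(y,t(y))=0$ gives $t'(y)=\Psi_{ty}/|\Psi_{tt}|$.
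Consequently,
\begin{align*}
\frac{\mathrm d^2}{\mathrm dy^2}\Psi(y,t(y))=\Psi_{yy}+\frac{\Psi_{ty}^2}{|\Psi_{tt}|}
\leq\frac1{(1-y)^2}\left(\nu-t-\frac{1-y}y\right)\leq0,
\end{align*}
because $\nu=\ln(1/y)\leq1/y-1$.\qed

\section{The test design and the inference algorithm}\label{Sec_upper}

In this section we prove Theorem~\ref{Thm_upper}.
Let $\delta=\eps/12$ and let $U$ attain the minimum in \eqref{eqmstar}.
The members of $U$ are tested individually.
The other individuals with $p_x<n^{-2}$ are declared healthy, which is correct \whp{}
It remains to diagnose the set $W=\{x\in V\setminus U:p_x\geq n^{-2}\}$, which we may assume to be non-empty.

Let $\nu\in[1/5,2]$ attain $\mpool(V\setminus U)$ and put
\begin{align*}
m_0=\mpool(V\setminus U)+\delta k,\qquad\lambda_x=\max\{1,\ln(1/p_x)/L\}\in[1,2/\theta]\quad(x\in W).
\end{align*}
Then
\begin{align}\label{eqdemand}
L\sum_{x\in W}p_x\max\{1,\beta\lambda_x\}=D(W,\beta)\leq m_0\Phi(\nu,\beta)\qquad\text{for all }\beta\in[0,1].
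\end{align}

\subsection{Risk-dependent spatial coupling}
As in~\cite{CGHL}, individuals and tests are arranged in compartments, which are diagnosed in order.
Each individual joins tests in $s$ consecutive compartments.
When its turn comes, a test in the $j$th of these has on average at most
\begin{align*}
t_j=j\nu/s
\end{align*}
infected members that are still undiagnosed.
We will see that every test gives the individual the same protection $\varphi(\nu)$ against disguise.
The information that it gives is $r_j\varphi(\nu)$, where
\begin{align}\label{eqrj}
r_j=\frac{\eul^{t_j-\nu}\varphi(t_j)}{\varphi(\nu)}=\frac{u(t_j)}{u(\nu)}\geq1.
\end{align}
Thus the places with small $j$ should go to the individuals of low risk, who need the most information.

We first fix $s$.
The integrand in \eqref{eqPhi} is non-increasing, and its integral over $(0,t_1)$ is at most $g(t_1)$.
Moreover, $\Phi$ is bounded away from zero for $\nu\in[1/5,2]$.
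Hence there is a constant $s=s(\delta)$ such that
\begin{align}\label{eqRiemann}
\Phi(\nu,\beta)\leq(1+\delta)\frac{\nu\varphi(\nu)}s\sum_{j=1}^s\max\{1,\beta r_j\}\qquad\text{for all }\beta\in[0,1].
\end{align}
The following proposition, proved in Section~\ref{Sec_profile}, distributes the places.

\begin{proposition}\label{Prop_profile}
There are integers $d_{x,j}\geq0$ and a number $\Delta=O(L)$ such that for all $x\in W$ and $1\leq j\leq s$,
\begin{align}
(1+4\delta)\frac L{\varphi(\nu)}\leq\sum_{i=1}^sd_{x,i}&\leq\Delta,\label{eqP1}\\
\varphi(\nu)\sum_{i=1}^sd_{x,i}r_i&\geq(1+4\delta)\lambda_xL,\label{eqP2}\\
\sum_{y\in W}p_yd_{y,j}&\leq(1+6\delta)m_0\nu/s.\label{eqP3}
\end{align}
\end{proposition}

Let $\ell=\lceil s/\delta\rceil$ and $M=\lceil(1+7\delta)m_0/\ell\rceil$, so that $M=\Omega(k)$.
Take disjoint sets $F[1],\ldots,F[\ell+s-1]$ of $M$ tests each.
The design $\G$ is generated as follows, independently of $\SIGMA$.
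\begin{description}
\item[G1] Each $x\in W$ is placed in one of the compartments $V[1],\ldots,V[\ell]$, uniformly and independently.
\item[G2] For $1\leq j\leq s$, each $x\in V[i]$ makes $d_{x,j}$ independent uniform {\em draws} from $F[i+j-1]$ and joins the tests drawn.
\end{description}
Draws are always counted with multiplicity.
The compartments lie on a line, so no seed tests are needed: the first test compartments simply have fewer members.
The total number of tests is
\begin{align}\label{eqtotal}
|U|+(\ell+s-1)M\leq|U|+(1+9\delta)m_0\leq(1+9\delta)(1+\delta)m_*\leq(1+\eps)m_*.
\end{align}

The number of draws that the infected members of $V[i]$ make from $F[i+j-1]$ has mean at most $(1+6\delta)m_0\nu/(s\ell)$ by \eqref{eqP3}, and variance $O(kL^2)$.
By Chebyshev's inequality, \whp\ all these numbers are at most $M\nu/s$ and there are at most $2k$ infected individuals.
{\em From now on we condition on an outcome of $\SIGMA$ and {\bf G1} with these properties.}
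Only the draws remain random.

Let $A_{i,j}$ be the set of tests in $F[i+j-1]$ without an infected member from $V[1]\cup\cdots\cup V[i-1]$.
Let $N_{i,j}\subset A_{i,j}$ be the set of negative tests in $F[i+j-1]$.
With $\xi=M^{-1/4}$, let $\mathcal E$ be the event that for all $1\leq i\leq\ell$ and $1\leq j\leq s$,
\begin{align}\label{eqE}
|A_{i,j}|\geq(\eul^{t_j-\nu}-\xi)M,\qquad|N_{i,j}|\geq(\eul^{-t_j}-\xi)|A_{i,j}|,\qquad|N_{i,j}|\geq(\eul^{-\nu}-\xi)M.
\end{align}

\begin{lemma}\label{Lem_E}
The event $\mathcal E$ occurs \whp
\end{lemma}
\begin{proof}
The compartment $F[i+j-1]$ receives $b\leq(\nu-t_j)M$ draws from infected members of $V[1]\cup\cdots\cup V[i-1]$, and $b'\leq t_jM$ draws from the other infected individuals.
By the bounded differences inequality, \whp\ $|A_{i,j}|=M\eul^{-b/M}+O(M^{2/3})$ and $|N_{i,j}|=M\eul^{-(b+b')/M}+O(M^{2/3})$.
There are only boundedly many pairs $i,j$.
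\end{proof}

\subsection{The algorithm}
The algorithm receives the prior, the design (including its parameters, compartments and draws) and the test results.
It maintains an estimate $\tau\in\{0,1\}^W$.
For $x\in V[i]$ let $Y_{x,j}(\tau)$ be the number of draws of $x$ from $F[i+j-1]$ whose test contains no $y\in V[1]\cup\cdots\cup V[i-1]$ with $\tau_y=1$.
The {\em score} of $x$ is
\begin{align*}
Y_x(\tau)=\sum_{j=1}^s\varphi(t_j)Y_{x,j}(\tau).
\end{align*}
Let $\gamma=\lceil\sqrt L\rceil$.
\begin{description}
\item[Phase 1] For $i=1,\ldots,\ell$ and each $x\in V[i]$, set $\tau_x=1$ if all tests of $x$ are positive and $Y_x(\tau)\geq(1+2\delta)\lambda_xL$.
Otherwise set $\tau_x=0$.
\item[Phase 2] Repeat the following $\lceil\log_2n\rceil+1$ times, updating all $x\in W$ simultaneously.
Set $\tau_x=1$ if at least $\gamma$ draws of $x$ are positive tests that contain no $y\neq x$ with $\tau_y=1$.
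Otherwise set $\tau_x=0$.
\end{description}
This takes polynomial time.
The analysis of phase~1 leaves a margin of order $L$, so bounded precision suffices for the weights and thresholds.

Call an infected $x\in W$ {\em atypical} if $Y_x(\SIGMA)<(1+3\delta)\lambda_xL$.
Call a healthy $x\in W$ atypical if all its tests are positive and $Y_x(\SIGMA)\geq(1+\delta)\lambda_xL$.
Further, for $T\subset W$ let $\Gamma(T)$ be the set of all $x\in W$ with at least $\gamma$ draws whose test contains a member of $T\setminus\{x\}$.

\begin{proposition}\label{Prop_score}
There is a constant $\eta>0$ such that \whp\ at most $k^{1-2\eta}$ individuals are atypical.
\end{proposition}

\begin{proposition}\label{Prop_expand}
For any fixed $\eta>0$, \whp\ every $T\subset W$ with $|T|\leq k^{1-\eta}$ satisfies $|\Gamma(T)|\leq|T|/2$.
\end{proposition}

\begin{proposition}\label{Prop_private}
W.h.p.\ every infected $x\in W$ has at least $2\gamma$ draws whose test contains no other infected individual.
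\end{proposition}

These are proved in Sections~\ref{Sec_score}--\ref{Sec_private}.

\begin{proof}[Proof of Theorem~\ref{Thm_upper}]
In view of \eqref{eqtotal} it suffices to show that the algorithm is correct whenever the conclusions of Propositions~\ref{Prop_score}--\ref{Prop_private} hold.

Let $T_i$ be the set of individuals in $V[1]\cup\cdots\cup V[i]$ that phase~1 gets wrong, with $T_0=\emptyset$.
If $x\in V[i]\setminus\Gamma(T_{i-1})$, then $|Y_x(\tau)-Y_x(\SIGMA)|\leq\gamma\varphi(t_1)=o(L)$.
Such an $x$ is therefore diagnosed correctly unless it is atypical.
By induction on $i$,
\begin{align*}
|T_i|\leq\tfrac32|T_{i-1}|+k^{1-2\eta}\leq(2^i-1)k^{1-2\eta}\leq k^{1-\eta}.
\end{align*}

Now let $T$ be the set of errors before a round of phase~2, and suppose that $x$ is wrong after the round.
If $x$ is healthy, then $\gamma$ of its draws are positive tests whose infected members all lie in $T$.
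If $x$ is infected, then more than $\gamma$ of the draws provided by Proposition~\ref{Prop_private} contain a healthy $y$ with $\tau_y=1$.
In both cases $x\in\Gamma(T)$.
So each round at least halves the number of errors, and none are left at the end.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_profile}}\label{Sec_profile}
Let $c=(1+\delta)m_0\nu\varphi(\nu)/(sL)$.
By \eqref{eqdemand} and \eqref{eqRiemann}, the inequality
\begin{align}\label{eqpsi}
\sum_{x\in W}p_x\psi(\lambda_x)\leq c\sum_{j=1}^s\psi(r_j)
\end{align}
holds for $\psi(r)=\max\{1,\beta r\}$ with $\beta\in[0,1]$.
All $\lambda_x$ and $r_j$ lie in $[1,\infty)$.
Hence \eqref{eqpsi} holds for the functions $1$, $r$ and $\max\{z,r\}$ with $z\geq1$, and for their non-negative linear combinations.

We claim that there are reals $\pi_{x,j}\geq0$ with
\begin{align}\label{eqLP}
\sum_j\pi_{x,j}\geq1,\qquad\sum_j\pi_{x,j}r_j\geq\lambda_x\quad(x\in W),\qquad\qquad\sum_xp_x\pi_{x,j}\leq c\quad(1\leq j\leq s).
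\end{align}
If not, Farkas' lemma provides $a_x,b_x,w_j\geq0$ such that $a_x+b_xr_j\leq w_j$ for all $x,j$, while $\sum_xp_x(a_x+b_x\lambda_x)>c\sum_jw_j$.
Then $\psi(r)=\max_x(a_x+b_xr)$ violates \eqref{eqpsi}.
This function is convex and piecewise linear.
Let $z_i$ be its kinks in $(1,\infty)$ and let $e_i>0$ be the jumps of its slope.
Then on $[1,\infty)$,
\begin{align*}
\psi(r)=a+br+\sum_ie_i\max\{z_i,r\},
\end{align*}
where $b\geq0$ is the slope of the first piece and $a\geq0$ is the intercept of the last.
So $\psi$ does satisfy \eqref{eqpsi}, and this contradiction proves the claim.

For each $x$ scale $(\pi_{x,j})_j$ down until one of its two constraints in \eqref{eqLP} is tight.
Since $r_j\geq1$, this ensures that $\sum_j\pi_{x,j}\leq\lambda_x\leq2/\theta$.
Now let
\begin{align*}
d_{x,j}=\left\lceil(1+4\delta)\pi_{x,j}L/\varphi(\nu)\right\rceil.
\end{align*}
Then \eqref{eqP1} and \eqref{eqP2} are immediate.
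Moreover, $p(W)=O(m_0/L)$ by \eqref{eqdemand}, and thus
\begin{align*}
\sum_xp_xd_{x,j}\leq(1+4\delta)(1+\delta)m_0\nu/s+p(W)\leq(1+6\delta)m_0\nu/s,
\end{align*}
which is \eqref{eqP3}.\qed

\subsection{Proof of Proposition~\ref{Prop_score}}\label{Sec_score}
Note that $Y_{x,j}(\SIGMA)$ counts the draws of $x\in V[i]$ that land in $A_{i,j}$.

First let $x$ be healthy.
Condition on the draws of all infected individuals, and suppose that $\mathcal E$ occurs.
Give a draw of $x$ from $F[i+j-1]$ the value $0$ if it lands in $N_{i,j}$, the value $\eul^{\varphi(t_j)}=(1-\eul^{-t_j})^{-1}$ if it lands in $A_{i,j}\setminus N_{i,j}$, and the value $1$ otherwise.
By \eqref{eqE} its expected value is at most
\begin{align*}
1-\frac{|A_{i,j}|}M+\frac{|A_{i,j}|}M\cdot\frac{1-\eul^{-t_j}+\xi}{1-\eul^{-t_j}}=1+O(\xi).
\end{align*}
The product of the values of all draws of $x$ therefore has mean at most $(1+O(\xi))^\Delta\leq2$.
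This product equals $\exp(Y_x(\SIGMA))$ if all tests of $x$ are positive.
By Markov's inequality, $x$ is atypical with probability at most
\begin{align*}
2\exp(-(1+\delta)\lambda_xL)\leq2p_xk^{-\delta}.
\end{align*}
These bounds sum to at most $2k^{1-\delta}$.

Next let $x$ be infected.
Condition on the draws of $V[1]\cup\cdots\cup V[i-1]$, which determine $A_{i,1},\ldots,A_{i,s}$.
If these sets violate the first inequality in \eqref{eqE}, then $\mathcal E$ fails.
Otherwise $Y_x(\SIGMA)$ is a sum of at most $\Delta$ independent terms from $[0,\varphi(t_1)]$.
By \eqref{eqrj} and \eqref{eqP2} its mean is at least
\begin{align*}
\sum_jd_{x,j}(\eul^{t_j-\nu}-\xi)\varphi(t_j)\geq(1+4\delta)\lambda_xL-o(1).
\end{align*}
Hoeffding's inequality shows that $x$ is atypical with probability $\exp(-\Omega(L))$.

Altogether, the expected number of atypical individuals on the event $\mathcal E$ is at most $k^{1-3\eta}$ for some constant $\eta>0$.
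The assertion follows from Markov's inequality and Lemma~\ref{Lem_E}.\qed

\subsection{Proof of Proposition~\ref{Prop_expand}}
Clearly $\Gamma(\emptyset)=\emptyset$.
Fix sets $T,R\subset W$ with $1\leq|T|=t\leq k^{1-\eta}$ and $|R|=\lfloor t/2\rfloor+1$.
Reveal the at most $2t\Delta$ draws of $R\cup T$ one at a time.
If $R\subset\Gamma(T)$, then at least $\gamma|R|$ of them coincide with another one of them.
So at least $b=\lceil\gamma t/4\rceil$ draws repeat an earlier draw.
Each draw does so with conditional probability at most $2t\Delta/M$.
Since $M=\Omega(k)$,
\begin{align*}
\pr[R\subset\Gamma(T)]\leq\left(\frac{2\eul t\Delta}b\cdot\frac{2t\Delta}M\right)^b\leq k^{-\eta b/2}\leq k^{-\eta\gamma t/8}.
\end{align*}
There are at most $n^{2t}$ choices of $T$ and $R$.
As $k\geq n^\theta$ and $\gamma\to\infty$, we have $\sum_{t\geq1}(n^2k^{-\eta\gamma/8})^t=o(1)$.\qed

\subsection{Proof of Proposition~\ref{Prop_private}}\label{Sec_private}
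Fix an infected $x\in W$, let $d=\sum_jd_{x,j}$, and condition on the draws of all other individuals.
The event $\mathcal E$ can only occur if, in every test compartment, at least an $\eul^{-\nu}-\xi$ fraction of the tests contain no infected individual other than $x$.
In that case the probability that fewer than $2\gamma$ draws of $x$ land in such tests is at most
\begin{align*}
\binom d{2\gamma}(1-\eul^{-\nu}+\xi)^{d-2\gamma}=\exp(-d\varphi(\nu)+o(L))\leq k^{-1-4\delta+o(1)},
\end{align*}
by \eqref{eqP1}.
A union bound over the at most $2k$ infected individuals and Lemma~\ref{Lem_E} complete the proof.\qed

\section{Mixing risk groups}\label{Sec_cor}

In this section we assume that $\max_xp_x=o(1/\ln n)$.
Then every summand of $D(V,1)$ is $o(1)$.
Since $\Phi$ is bounded away from zero for $\nu\in[1/5,2]$, Fact~\ref{Fact_m} shows that $\mpool(V)\leq\mpool(V\setminus U)+o(|U|)$ for all $U$.
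Hence $m_*=\mpool(V)$ for large $n$.

A two-group prior is $\theta$-admissible for any $\theta<\min\{\theta_1,\theta_2\}$.
It satisfies $k\sim K$ and, uniformly in $\beta$,
\begin{align}\label{eqtwo}
\frac H{kL}\sim\alpha\lambda_1+(1-\alpha)\lambda_2,\qquad
\frac{D(V,\beta)}{kL}\sim\alpha\max\{1,\beta\lambda_1\}+(1-\alpha)\max\{1,\beta\lambda_2\}.
\end{align}
For $0<t<\nu$ let $P(\nu,t)$ be the two-group prior in which $\alpha=t/\nu$, and $\lambda_1$ and $\lambda_2$ are the averages of $u(\cdot)/u(\nu)$ over $(0,t)$ and $(t,\nu)$, respectively.

\begin{lemma}\label{Lem_example}
The prior $P(\nu,t)$ satisfies $m_*\leq(1+o(1))kL/(\nu\varphi(\nu))$.
Moreover, for $\beta=u(\nu)/u(t)$ we have $D(V,\beta)\sim kL\,\Phi(\nu,\beta)/(\nu\varphi(\nu))$.
\end{lemma}
\begin{proof}
The quotient $\Phi(\nu,\beta)/(\nu\varphi(\nu))$ is the average of $\max\{1,\beta u(\cdot)/u(\nu)\}$ over $(0,\nu)$.
By Jensen's inequality on $(0,t)$ and on $(t,\nu)$, it is at least the last expression in \eqref{eqtwo}, for every $\beta$.
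This proves the first assertion.
For $\beta=u(\nu)/u(t)$ the two terms of the maximum cross at $t$, so equality holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_compare}]
With $y=\eul^{-\nu}$ we have $\Phi(\nu,0)=\ln(y)\ln(1-y)$.
This function is symmetric about $y=1/2$ and concave by Proposition~\ref{Prop_concave}, so it is at most $\ln^22$.
Hence the choices $\beta=0$ and $\beta=1$ give $m_*\geq\mlow$.
The choice $\nu=\ln2$ and \eqref{eqPhibounds} give $m_*\leq\mstr$.
Further,
\begin{align*}
D(V,\beta)\leq kL+\beta H\leq(\ln^22+\beta\ln2)\mlow,\qquad D(V,\ln2)=\mstr\ln^22.
\end{align*}
The first relation yields $m_*\leq\rho_{\mathrm{low}}\mlow$, and the second yields $m_*\geq\mstr/\rho_{\mathrm{str}}$.

To see that $\rho_{\mathrm{low}}$ is best possible, take $\alpha$ small, $\lambda_1=1/(\alpha\ln2)$ and $\lambda_2=\alpha$.
By \eqref{eqtwo}, for large $K$ we have $\mlow=(1+O(\alpha))kL/\ln^22$ and $D(V,\beta)\geq(1-O(\alpha))(1+\beta/\ln2)kL$ for all $\beta$.
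Thus $m_*\geq(1-O(\alpha))\rho_{\mathrm{low}}\mlow$.

Finally, let $\nu$ maximise $\Phi(\cdot,\ln2)$ and let $t\in(0,\nu)$ solve $u(\nu)/u(t)=\ln2$.
By Lemma~\ref{Lem_example} the prior $P(\nu,t)$ has $\mstr\sim\rho_{\mathrm{str}}kL/(\nu\varphi(\nu))\geq(1-o(1))\rho_{\mathrm{str}}m_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_half}]
For (i) consider $P(\ln2,t)$.
By Fact~\ref{Fact_Phi} the average of $u(\cdot)/u(\ln2)$ over $(0,\ln2)$ equals $1/\ln2$.
Hence $H\sim kL/\ln2$, and Lemma~\ref{Lem_example} gives $m_*\leq(1+o(1))H/\ln2$.
The reverse inequality holds as $m_*\geq\mlow$.
As $t$ runs through $(0,\ln2)$, the exponent $\lambda_2$ decreases continuously from $1/\ln2$ to $1$.
So $\theta_2=1/(1+\lambda_2)$ takes every value between $\ln2/(1+\ln2)$ and $1/2$.
The instance in Section~\ref{Sec_mix} corresponds to $t=\ln(4/3)$.

For (ii), every $x$ with $p_x\geq k^{c-1}$ contributes at least $cp_xL$ more to $D(V,1)$ than to $H$.
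Hence $m_*\ln2\geq D(V,1)\geq H+c^2kL$.
Since $H\leq k\ln(n/k)=O(kL)$ by concavity, the assertion follows.
\end{proof}

\end{document}
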